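# Measuring ℓ₁-Independence via Differences of Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass $(1\pm\epsilon)$-estimation of the $\ell_1$ distance between the joint distribution of a stream of $m$ tuples over $[n]$ and the product of its marginals. Let $L=\log(\epsilon^{-1}\log n)$. For pairs, we give a linear sketch with $O(\epsilon^{-2}L^3\log n)$ counters, which can be maintained in $O(\epsilon^{-2}L^3\log n\log(nm))$ bits. The best explicit earlier bound we know of is $O(\epsilon^{-7}\log^{12}n\log^2(nm/\epsilon))$ bits. For $n^{-1/200}\le\epsilon\le1/10$, we show that any linear sketch that works for all nonnegative real frequency matrices needs $\Omega(\epsilon^{-2}L^{-1}\log n)$ counters. This determines the size of such sketches up to a factor $O(L^4)$. For $k$-tuples with $k$ fixed, we use $O(\epsilon^{-2}\log^{2k}n\log(nm))$ bits, so the exponent of $1/\epsilon$ does not grow with $k$.

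## 1 Introduction

Deciding whether attributes of a large data set are correlated is a basic task in databases and network monitoring. Indyk and McGregor [10] introduced it to the data-stream model. For the $\ell_2$ distance from independence they obtained a $(1\pm\epsilon)$-estimate in $\epsilon^{-2}\,\mathrm{polylog}(nm)$ space. For the $\ell_1$ distance, their small-space algorithm gives an $O(\log n)$-factor estimate [10, Theorem 3.2]. Later algorithms reach $1\pm\epsilon$, but pay large powers of $1/\epsilon$ and $\log n$.

We show that $\ell_1$ admits the same $\epsilon^{-2}$ rate as $\ell_2$. For linear sketches of pairs, we also show that essentially one factor of $\log n$ is necessary and sufficient.

**Empirical Distributions and Distance from Independence:** The input is a stream of $m$ elements of $[n]^k$. Let $r$ be its empirical distribution and $s$ the product of the $k$ marginals of $r$. We wish to estimate
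$$|r-s|=\sum_{z\in[n]^k}|r(z)-s(z)|.$$
An ordinary $\ell_1$ sketch does not apply, because $s$ is not linear in the stream and the marginals are too large to store.

**Our Results and Techniques:** All bounds are for success probability $2/3$. Taking medians gives probability $1-\delta$ at the cost of a factor $O(\log\delta^{-1})$. Recall that $L=\log(\epsilon^{-1}\log n)$.

1. For pairs, a one-pass $(1\pm\epsilon)$-estimate from a linear sketch of dimension $O(\epsilon^{-2}L^3\log n)$. It uses $O(\epsilon^{-2}L^3\log n\log(nm))$ bits, including randomness (Theorem 3.1).

2. For $k$-tuples, a one-pass $(1\pm\epsilon)$-estimate in $O(\epsilon^{-2}k^2(2\log n+8)^{2k}\log(nm))$ bits. For fixed $k$, the time per tuple is $\mathrm{polylog}(nm)$ (Theorem 3.2).

3. A lower bound of $\Omega(\epsilon^{-2}\log n)$ bits for every one-pass algorithm on streams of length up to $n^4$, when $\epsilon$ lies between $n^{-1/2}$ and a small constant (Theorem 4.1).

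4. For linear sketches that work on all nonnegative real frequency matrices, two lower bounds on the dimension (Theorem 4.2):

   (a) $\Omega(\epsilon^{-2}L^{-1}\log n)$ for a $(1\pm\epsilon)$-estimate, when $n^{-1/200}\le\epsilon\le1/10$.

   (b) $\Omega(\log n/(\alpha\log\log n))$ for an $\alpha$-factor estimate. Among such sketches of constant dimension, the $O(\log n)$ factor of [10] is therefore optimal up to $O(\log\log n)$.

Sketching one coordinate of a matrix can inflate its $\ell_1$ norm by an unknown factor as large as $\log n$. Our algorithms cancel this inflation by taking differences of the form $|U|+|U'|-|U+U'|$. Each term is itself an $\ell_1$ norm, so the next coordinate can be sketched in turn.

For the dimension bounds, we first show that only low-rank measurements carry information about our inputs. We then show that these measurements must be divided among about $\log n/L$ possible shapes of a hidden rectangle.

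**Related Work:** Braverman and Ostrovsky [5] gave the first one-pass $(1\pm\epsilon)$-estimate in polylogarithmic space, with a doubly exponential dependence on $k$. For pairs, Braverman, Roytman and Vorsanger [6] obtained $O(\epsilon^{-7}\log^{12}n\log^2(nm/\epsilon))$ bits. Li, Woodruff and Yasuda [14] obtained $2^{O(k^2)}(\epsilon^{-1}k\log n)^{O(k)}$ bits for $m=\mathrm{poly}(n^k)$. The $\ell_2$ problem for $k$-tuples is treated in [4].

The closest lower bound is also in [14]. It says that the particular estimator $|SA|$, where $S$ has $D$ rows, distorts the entrywise norm $|A|$ by $\Omega(\log n/\log D)$. Our bounds allow arbitrary linear measurements and arbitrary estimators.

We borrow several ideas. Cauchy sketches and their derandomization come from Indyk [9]. Their products, and the replacement of randomness one coordinate at a time, come from [10]. Subsampling at geometric rates is from [11], and pairwise independent seeds are used in [13]. Estimating a sum of norms through heavy-tailed scaling is the idea of precision sampling [2]. Our telescoping is a form of multilevel Monte Carlo [8], which Woodruff, Xie and Zhou [16] recently applied to distributed and streaming norm estimation. Lemma 4.1 is a classical argument about locally linearly dependent operators [1, 7].

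## 2 Preliminaries

**Notation:** We write $|\cdot|$ for the entrywise $\ell_1$ norm, $\log$ for the base-2 logarithm, and $\sim$ for equality in distribution. A $(1\pm\epsilon)$-estimate of $Q$ lies in $[(1-\epsilon)Q,(1+\epsilon)Q]$. An $\alpha$-factor estimate lies in $[Q,\alpha Q]$.

We assume $n\ge2$ and $\epsilon\le1/10$. Streaming algorithms know a polynomial upper bound on $m$. They may assume $\epsilon\ge1/m$, since otherwise they can store the stream.

A *linear sketch of dimension $D$* for pairs draws random matrices $M_1,\dots,M_D$ independently of its input. Given a nonzero nonnegative real matrix $f$, with $r=f/|f|$, it outputs a measurable function of its random choices and the numbers $\langle M_i,f\rangle$. It must succeed with probability $2/3$ for every such $f$.

**Tools:** A *Cauchy vector* $y$ has independent standard Cauchy entries. It satisfies $v\cdot y\sim|v|y_1$ for each fixed $v$, and $\Pr[|y_1|>t]=\frac2\pi\arctan\frac1t$. We also use the following results.

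* *Nisan's generator* [15]. For $b\ge\log n$, a seed of $O(b\log n)$ bits can be expanded to $n$ blocks of $b$ bits, each computable in $\mathrm{poly}(b)$ time. Consider any program that reads the blocks once, in order, and keeps $b$ bits between blocks. Using these blocks in place of random ones changes the law of its final state by at most $2^{-b}$ in total variation.

* *Norm estimation* [12]. Suppose a vector of dimension at most $U$ receives at most $U$ integer updates of magnitude at most $U$. Its $\ell_1$ norm can be $(1\pm\gamma)$-estimated in $O(\gamma^{-2}\log U)$ bits, with $\mathrm{polylog}(1/\gamma)$ word operations per update.

* *The Efron–Stein inequality* [3, Theorem 3.1]. If $Z$ is a function of independent variables and $Z^{(i)}$ does not depend on the $i$-th variable, then $\mathrm{Var}[Z]\le\sum_iE[(Z-Z^{(i)})^2]$.

**Lower Bounds:** Both lower-bound proofs use the same gadget. We take $n=2\nu$, leaving one symbol unused if $n$ is odd. For a $\nu\times\nu$ matrix $A$, let $A^\sharp=GAG^{\mathsf T}$, where the $i$-th column of $G$ is $e_{2i-1}-e_{2i}$. All row and column sums of $A^\sharp$ vanish. Hence, if $u,v$ are positive vectors and $f=uv^{\mathsf T}+A^\sharp$ is nonnegative, then $s=uv^{\mathsf T}/|f|$ and
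$$|f|\cdot|r-s|=|A^\sharp|=4|A|.\tag{2.1}$$

## 3 Approximating ℓ₁-Independence

In this section $A=r-s$.

**3.1 Pairs:** Let $p,q$ be the marginals. As observed in [10], a few counters suffice to compute
$$x^{\mathsf T}Ay=x^{\mathsf T}ry-(x\cdot p)(y\cdot q).$$
For a Cauchy vector $x$, the typical value of $|x^{\mathsf T}A|$ does not determine $|A|$. The next lemma shows that its far tail does.

**Lemma 3.1.** *Let $|A|=1$, let $x$ be a Cauchy vector, and put $\rho=|x^{\mathsf T}A|$ and $\ell(t)=\ln(ent)$. For $t\ge1$:*

*(a) $E[\min(\rho,t)]\le\ell(t)$.*

*(b) If $t\ge2\ell(t)$, then $1/(8t)\le\Pr[\rho>t]\le8/t$.*

*(c) If $t\ge\epsilon^{-2}\ell(t)^2$, then $\Pr[\rho>t]=(1\pm O(\epsilon))\,2/(\pi t)$.*

*Proof.* Let $w_i$ be the norm of row $i$. Put $z_i=|x_i|w_i$, $\sigma=\sum_iz_i$ and $\sigma_t=\sum_i\min(z_i,t)$. For each $i$, the triangle inequality gives $z_i-(\sigma-z_i)\le\rho\le\sigma$. Integrating the bound $\Pr[z_i>u]\le\min(1,w_i/u)$ gives
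$$E[\sigma_t]\le\sum_iw_i\bigl(1+\ln(t/w_i)\bigr)\le\ell(t),\qquad \mathrm{Var}[\sigma_t]\le\sum_i2w_it=2t.$$
Since $\min(\rho,t)\le\sigma_t$, part (a) follows. Chebyshev's inequality gives the upper bound in (b).

For $1/t\le\gamma\le1$, the events $\{z_i>(1+\gamma)t,\ \sigma-z_i\le\gamma t\}$ are disjoint, and each implies $\rho>t$. By independence and Markov's inequality for $\sigma_{\gamma t}$,
$$\Pr[\rho>t]\ge\Bigl(1-\frac{\ell(t)}{\gamma t}\Bigr)\sum_i\frac2\pi\arctan\frac{w_i}{(1+\gamma)t}.$$
For the lower bound in (b), take $\gamma=1$ and use $\arctan u\ge\pi u/4$ on $[0,1]$. For the lower bound in (c), take $\gamma=\epsilon$ and use $\arctan u\ge u-u^3/3$.

Finally, $\Pr[\max_iz_i>(1-\epsilon)t]\le2/(\pi(1-\epsilon)t)$. If this event fails and $\sigma>t$, then
$$\sum_{i\ne j}\min(z_i,t)\min(z_j,t)=\sum_iz_i(\sigma-z_i)\ge\epsilon t^2.$$
The left side has expectation at most $\ell(t)^2$. So this case has probability at most $\ell(t)^2/(\epsilon t^2)\le\epsilon/t$, which proves (c). ∎

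The tail in (c) is too rare to sample directly. We will write its integral as the mean of a difference with small variance.

We may assume $\epsilon\ge1/n$, since otherwise we can store all $n^2$ frequencies. Thus $L=O(\log n)$. Set
$$R=\lceil C\log n\rceil,\qquad B=\lceil R^2/\epsilon^2\rceil,\qquad\beta=B^{-10}.$$
For a large enough constant $C$, part (b) applies to all $t\ge R/1000$, and part (c) applies to all $t\ge BR/4$. Let $d=O(L)$ be the least odd integer with $e^{-d/15}\le\beta$.

Let $\xi$ be the median of the absolute values of $d$ independent Cauchy variables. Then $\Pr[\xi\ge1]=1/2$. Since $\frac2\pi\arctan\frac12<0.3$, Hoeffding's inequality gives $\Pr[\xi>2]\le\beta$. Also $\Pr[\xi>t]\le(4/t)^{d/2}$, so $E[\xi^2]=O(1)$ and $E[\xi\mathbf 1_{\xi>2}]=O(\sqrt\beta)$. Define
$$\kappa=\frac{4\ln2}{\pi}E[\xi].$$
This number depends only on $d$ and is $\Theta(1)$.

A *copy* of the estimator uses independent Cauchy vectors $x,x',y_1,\dots,y_d$. With $U=x^{\mathsf T}A$ and $U'=x'^{\mathsf T}A$, it computes
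$$F=\operatorname*{median}_l|U\cdot y_l|,\qquad F'=\operatorname*{median}_l|U'\cdot y_l|,\qquad F''=\operatorname*{median}_l|(U+U')\cdot y_l|.$$
Write $[z]_a^b=\min(z,b)-\min(z,a)$. Given a threshold $T$, put $T'=BT$ and
$$\Upsilon=[F]_T^{T'}+[F']_T^{T'}-[F'']_{2T}^{T'}.$$

**Lemma 3.2.** *If $|A|=1$ and $R\le T\le10^6R$, then $E[\Upsilon]=(1\pm O(\epsilon))\kappa$ and $E[\Upsilon^2]=O(L^2\log n)$.*

*Proof.* Since $x+x'\sim2x$, we have $F''\sim2F$. Therefore
$$E[\Upsilon]=2\int_T^{T'}\Pr[F>t]\,dt-\int_{2T}^{T'}\Pr[F>t/2]\,dt=2\int_{T'/2}^{T'}\Pr[F>t]\,dt.$$
Moreover $F\sim\rho\xi$, with $\rho$ and $\xi$ independent. If $\xi\le2$ and $t\ge T'/2$, then Lemma 3.1(c) applies at $t/\xi$. Hence
$$\Pr[F>t]=(1\pm O(\epsilon))\frac{2}{\pi t}E[\xi\mathbf 1_{\xi\le2}]\pm\beta.$$
Both $\sqrt\beta$ and $T'^2\beta$ are $O(\epsilon)$. Integrating proves the first claim.

For the second claim, let $\psi(z)=[z]_{2T}^{T'}$ and write
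$$\Upsilon=[F]_T^{2T}+[F']_T^{2T}+V,\qquad V=\psi(F)+\psi(F')-\psi(F'').$$
Each of the first two terms has second moment at most $T^2(\Pr[\rho>T/2]+\beta)=O(\log n)$.

To bound $V$, condition on $U$ and $U'$. Let $\rho=|U|$ and $\rho'=|U'|$, and suppose that $\rho\ge\rho'$. Put $Y=\max_l|U'\cdot y_l|$. Then $F'\le Y$ and $|F''-F|\le Y$. As $\psi$ is 1-Lipschitz and $\psi(0)=0$, we get $|V|\le2Y$. We also have $|V|\le2T'$.

Except with probability $3\beta$, we have $F,F'\le2\rho$ and $F''\le4\rho$. In that case $|V|\le4\rho$, and $V=0$ unless $\rho>T/2$. So, with $c=\min(\rho,T')$,
$$|V|\le4\min(Y,c)\,\mathbf 1_{\rho>T/2}.$$
From $\Pr[Y>t]\le d\rho'/t$ and $c\le T'$ we obtain $E[\min(Y,c)^2]\le2dc\min(\rho',T')$.

Now add the symmetric case $\rho'>\rho$, and average over the independent variables $\rho,\rho'$:
$$E[V^2]\le64d\cdot E[\min(\rho',T')]\cdot E[\min(\rho,T')\mathbf 1_{\rho>T/2}]+12T'^2\beta.$$
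By Lemma 3.1(a), the first expectation is at most $\ell(T')=O(\log n)$. By Lemma 3.1(b), the second is at most $8+8\ln(2B)=O(L)$. ∎

> **Approximation of $|r-s|$ for pairs:**
>
> 1. Run two independent groups of copies, of sizes $R$ and $O(\epsilon^{-2}L^2\log n)$. Count the stream length.
> 2. On element $(i,j)$, each copy adds $x_i$, $x'_i$, $y_{l,j}$, $x_iy_{l,j}$ and $x'_iy_{l,j}$, for $l\in[d]$, to separate counters.
> 3. At the end of the stream, compute $F,F',F''$ in each copy.
> 4. Let $T$ be 800 times the largest $F$ in the first group.
> 5. Return the mean of $\Upsilon/\kappa$ over the second group.
>
> *Figure 1: One-pass algorithm for pairs.*

**Theorem 3.1.** *For $k=2$, a linear sketch of dimension $O(\epsilon^{-2}L^3\log n)$ gives a $(1\pm\epsilon)$-estimate of $|r-s|$. On streams it can be implemented in one pass and $O(\epsilon^{-2}L^3\log n\log(nm))$ bits.*

*Proof.* Each copy in Figure 1 has $O(d)$ counters, which gives the dimension. If $A=0$, the output is zero. Otherwise the output is homogeneous in $A$, so we normalize $|A|=1$.

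By Lemma 3.1(b),
$$\Pr[F>R/800]\ge\frac{50}R,\qquad\Pr[F>1000R]\le\frac{16}{1000R}+\beta.$$
Chebyshev's inequality and a union bound show that $R\le T\le10^6R$ with probability at least $0.96$. Given such a $T$, Lemma 3.2 and Chebyshev's inequality show that the output is $1\pm O(\epsilon)$ with probability at least $0.9$. Rescaling $\epsilon$ proves correctness. Within each group, we used only pairwise independence of the copies.

It remains to bound precision and randomness. Let $\zeta=(nm)^{-C'}$ for a large constant $C'$. Except with probability $\zeta$, all Cauchy entries of a copy have magnitude $\mathrm{poly}(nm)$. As in [9], we can therefore replace each by an $O(\log(nm))$-bit approximation generated from $O(\log(nm))$ random bits. Except with probability $O(\zeta)$, this changes every $U\cdot y_l$ and $U'\cdot y_l$ by at most $\zeta|A|$. The counters are then maintained exactly.

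The matrix $m^2(r-s)$ has integer entries. For fixed $y_1,\dots,y_d$, a program with $O(d\log(nm))$ bits can therefore compute all $U\cdot y_l$ and $U'\cdot y_l$ while reading the pairs $(x_i,x'_i)$ in order. So we may draw these pairs from Nisan's generator. Now fix $x,x'$ and apply the same argument, with a new seed, to the blocks $(y_{1,j},\dots,y_{d,j})$.

The resulting copy can be coupled to an ideal copy so that $F,F',F''$ change by at most $2\zeta|A|$, except with probability $O(\zeta)$. For $T$ in the range above, $\Upsilon$ is Lipschitz in these values and bounded by $\mathrm{poly}(n)|A|$. Thus the moment and tail bounds we used change negligibly.

Each copy has a seed of $O(d\log n\log(nm))$ bits. We make the seeds pairwise independent within each group, so all of them can be stored in that same order of space. ∎

**3.2 Tuples of any length:** For larger $k$ we use a sketch whose estimator is a signed sum of absolute values. Such an estimator can be applied to one coordinate after another.

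Let $h=\lceil\log n\rceil$ and $\Lambda=2h+6$, and let $W$ be a power of two. We define a random matrix $S$ with $P=(3h+1)W$ rows, each carrying a sign $\chi_l$, by listing the entries of $Sa$ for $a\in\mathbb R^n$. All hash values are independent and uniform.

* *Base level.* Hash $[n]$ to $[W]$. Output the $W$ bucket sums of $a$, with sign $+$.
* *Level $j$, for $0\le j<h$.* Hash $[n]$ to $[2^jW]\times\{0,1\}$, and let $a_{u,b}$ be the sum in bucket $(u,b)$. For $u\le W$ only, output $2^ja_{u,0}$ and $2^ja_{u,1}$ with sign $+$, and their sum with sign $-$.

Each column of $S$ has at most $2h+1$ nonzero entries. Put $Z(a)=\sum_l\chi_l|(Sa)_l|$.

**Lemma 3.3.** *For every $a\in\mathbb R^n$,*
$$E[|Sa|]\le\Lambda|a|,\qquad E[(Z(a)-|a|)^2]\le\Lambda|a|^2/W.$$
*Both bounds can be achieved with a seed of $O(h^2\log(nW))$ bits.*

*Proof.* The base level has norm at most $|a|$, and each other level has expected norm at most $2|a|$. So $E[|Sa|]\le(2h+1)|a|$.

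Let $\Phi(b)$ be the expected sum of the absolute bucket sums when $a$ is hashed to $b$ buckets. The base level contributes $\Phi(W)$ to $E[Z(a)]$. By symmetry among buckets, level $j$ contributes $\Phi(2^{j+1}W)-\Phi(2^jW)$. Thus $E[Z(a)]=\Phi(2^hW)$. With $2^hW$ buckets, each index is alone with probability at least $1-1/W$, so the bias is at most $|a|/W$.

Let $\Delta(x,y)=|x|+|y|-|x+y|$. This function is 2-Lipschitz in $x$ and takes values in $[0,2|y|]$. Hence
$$(\Delta(x+z,y)-\Delta(x,y))^2\le4|z||y|.\tag{3.1}$$
Level $j$ contributes $Z_j=2^j\sum_{u\le W}\Delta(a_{u,0},a_{u,1})$. We apply Efron–Stein, comparing $Z_j$ with its value when $a_i$ is set to zero.

Index $i$ falls in a retained bucket with probability $2^{-j}$. Given its bucket $(u,b)$, the sum $y=a_{u,1-b}$ satisfies $E[|y|]\le|a|/(2^{j+1}W)$. By (3.1),
$$\mathrm{Var}[Z_j]\le\sum_i2^{-j}\cdot4^j\cdot4|a_i|\cdot\frac{|a|}{2^{j+1}W}=\frac{2|a|^2}{W}.$$

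For the base level, compare its value with $|a_i|$ plus its value when $a_i=0$. The difference is $-\Delta(a_i,y)$, where $y$ is the rest of the bucket of $i$ and $E[|y|]\le|a|/W$. So its variance is at most $4|a|^2/W$. The levels are independent, and hence the mean squared error is at most $(2h+5)|a|^2/W$.

To derandomize, take $|a|=1$ and treat the hash values of each index as one block of $O(h\log(nW))$ bits. Up to a constant term, both expectations are linear combinations of terms $E[|(Sa)_l|]$ and $E[|(Sa)_l||(Sa)_{l'}|]$, with total weight $\mathrm{poly}(nW)$. After rounding $a$ to precision $1/\mathrm{poly}(nW)$, any two entries of $Sa$ can be computed from the blocks in $O(\log(nW))$ bits. Nisan's generator therefore changes each expectation by at most $1/W$, which the definition of $\Lambda$ absorbs. ∎

Let $S_1,\dots,S_k$ be independent copies of $S$, and put $\tilde A=(S_1\otimes\dots\otimes S_k)A$. Split the entries of $\tilde A$ into two vectors $\tilde A^+$ and $\tilde A^-$, according to the product $\chi_{l_1}\cdots\chi_{l_k}$ at their position.

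**Lemma 3.4.** *We have $E[|\tilde A|]\le\Lambda^k|A|$ and*
$$E\Bigl[\bigl||\tilde A^+|-|\tilde A^-|-|A|\bigr|\Bigr]\le2\Lambda^{k-1/2}W^{-1/2}|A|.$$

*Proof.* Let $A_t$ be the result of applying $S_1,\dots,S_t$ to the first $t$ coordinates of $A$. Let $Y_t$ be the sum of its absolute entries, weighted by $\chi_{l_1}\cdots\chi_{l_t}$. Then $Y_0=|A|$ and $Y_k=|\tilde A^+|-|\tilde A^-|$.

Condition on $A_{t-1}$, and divide it into vectors $a\in\mathbb R^n$ by fixing every index except the $t$-th. Then $|A_t|=\sum_a|S_ta|$ and $Y_t-Y_{t-1}=\sum_a\pm(Z(a)-|a|)$, where $Z$ is computed with $S_t$. Lemma 3.3 and induction give
$$E[|A_t|]\le\Lambda^t|A|,\qquad E[|Y_t-Y_{t-1}|]\le\sqrt{\Lambda/W}\,\Lambda^{t-1}|A|.$$
Summing over $t$ finishes the proof. ∎

Storing the $P^k$ entries of $\tilde A$ would cost at least $\epsilon^{-2k}$ counters. However, we need only two ordinary $\ell_1$ norms, and the sketched marginals are small enough to store. We can therefore sketch a second time.

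> **Approximation of $|r-s|$ for $k$-tuples:**
>
> 1. Let $W=\Theta(\epsilon^{-2}\Lambda^{2k-1})$, and let $Q=\lceil 10(P\bar m)^k/\epsilon\rceil$, where $\bar m$ is the known bound on $m$.
> 2. Start two $\ell_1$ estimators [12] with accuracy $\gamma=\epsilon/(60\Lambda^k)$ and failure probability $1/20$. An update at position $(l_1,\dots,l_k)$ goes to the first if $\chi_{l_1}\cdots\chi_{l_k}=1$, and otherwise to the second.
> 3. On element $(i_1,\dots,i_k)$, add $S_te_{i_t}$ to a stored vector $c_t$ for each $t$. Send the nonzero entries of $Q\bigotimes_tS_te_{i_t}$ as updates.
> 4. At the end, send the entries of $-Qm^{1-k}\bigotimes_tc_t$ one at a time, rounded to integers.
> 5. Return the first estimate minus the second, divided by $Qm$.
>
> *Figure 2: One-pass algorithm for $k$-tuples.*

**Theorem 3.2.** *For every $k\ge2$, there is a one-pass $(1\pm\epsilon)$-estimate of $|r-s|$ using $O(\epsilon^{-2}k^2\Lambda^{2k}\log(nm))$ bits, where $\Lambda=2\lceil\log n\rceil+6$. For fixed $k$, each tuple takes $\mathrm{polylog}(nm)$ time, and the final step takes $\epsilon^{-2k}\,\mathrm{polylog}(nm)$ time.*

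*Proof.* The estimators receive $Qm\tilde A^+$ and $Qm\tilde A^-$, up to a total rounding error of $P^k$. If $A=0$, Step 4 exactly cancels the integer updates of Step 3, and the output is zero. Otherwise $|A|\ge m^{-k}$, so rounding changes the output by at most $\epsilon|A|/5$.

Choose the constant in $W$ large enough. By Lemma 3.4 and Markov's inequality, each of the bounds
$$|\tilde A|\le20\Lambda^k|A|,\qquad\bigl||\tilde A^+|-|\tilde A^-|-|A|\bigr|\le\epsilon|A|/3$$
fails with probability at most $1/20$. When both hold and both estimators succeed, the estimators add an error of at most $\gamma|\tilde A|\le\epsilon|A|/3$. The output is thus correct with probability at least $4/5$.

The dimension, the number of updates and their magnitudes all have logarithm $O(k\log(Pnm/\epsilon))=O(k^2\log(nm))$. So the two estimators use the stated space. The vectors $c_t$ take $O(kP\log(nm))$ bits and the seeds take $O(kh^2\log(nW))$ bits, both within the bound. Each tuple causes at most $(2h+1)^k$ updates, and Step 4 causes $P^k$. ∎

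## 4 Lower Bounds

**4.1 Arbitrary streaming algorithms:** Kane, Nelson and Woodruff [13] proved the following for $\epsilon\ge N^{-1/2}$. A one-pass $(1\pm\epsilon)$-estimate of the $\ell_1$ norm of an $N$-dimensional vector, under $N$ updates of $\pm1$, needs $\Omega(\epsilon^{-2}\log(\epsilon^2N))$ bits. This transfers to our problem, although our streams have no deletions.

**Theorem 4.1.** *There is a constant $\epsilon_0>0$ such that, for $k\ge2$ and $n^{-1/2}\le\epsilon\le\epsilon_0$, a one-pass $(1\pm\epsilon)$-estimate of $|r-s|$ on streams of length at most $n^4$ needs $\Omega(\epsilon^{-2}\log n)$ bits.*

*Proof.* Constant extra coordinates do not change $|r-s|$, so let $k=2$. View a vector of dimension $N=\nu^2$ as a $\nu\times\nu$ matrix $A$. Simulate an update $\pm e$, where $e$ is a matrix unit, by inserting $n^2$ pairs with frequency matrix $\mathbf 1\mathbf 1^{\mathsf T}\pm e^\sharp$. By (2.1), $m|r-s|=4|A|$. Recording $m$ takes $O(\log n)$ bits, which the lower bound absorbs when $\epsilon_0$ is small. ∎

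**4.2 Linear sketches:** Our inputs will be $uv^{\mathsf T}+A^\sharp$, where $u$ is random with very large variance. This hides $A$ from every measurement $M$ with $Mv\ne0$. The remaining measurements have low rank.

**Lemma 4.1.** *Let $\mathcal M$ be a space of $n\times n$ matrices of dimension at most $D$. For almost every $v$, each $M\in\mathcal M$ with $Mv=0$ has rank at most $D$.*

*Proof.* The dimension of $\mathcal Mv$ is maximal outside the zero set of a nonzero polynomial. Fix such a $v$ and a basis $M^{(1)}v,\dots,M^{(b)}v$ of $\mathcal Mv$.

Suppose that $Mv=0$ and $Mw\notin\mathcal Mv$ for some $w$. For small $t\ne0$, the vectors $M^{(i)}(v+tw)$ and $M(v+tw)/t=Mw$ are linearly independent. This contradicts maximality. So the range of $M$ lies in $\mathcal Mv$. ∎

We now define $A$. Let $K$ be an integer with $K\ge\max(D,\log n)$ and $K^{57}\le\nu$. Put
$$\Gamma=K^{19},\qquad J=\Bigl\lfloor\frac{\log\nu}{3\log\Gamma}\Bigr\rfloor\ge1,\qquad N=\Gamma^J\le\nu^{1/3},$$
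and fix an integer $1\le N'\le N$. A *layout* is drawn as follows, counting repeated cells with multiplicity.

1. Choose $j$ uniformly from $\{0,\dots,J\}$. Choose rows $i_1,\dots,i_{\Gamma^j}$ and columns $l_1,\dots,l_{\Gamma^{J-j}}$ independently and uniformly from $[\nu]$. Their $N$ intersections are the *signal* cells.
2. Mark each signal cell as *boosted*, independently with probability $K^{-3}$.
3. Choose $N'$ independent uniform *background* cells.

Given a layout and $\theta\ge0$, form $A$ by adding independent centered Gaussians. Each signal cell receives one of variance $\theta^2$. Each boosted cell receives a further one of variance $K^4$, and each background cell receives one of variance 1.

Fix at most $D$ matrices of size $\nu\times\nu$, and let $m_e$ be the vector of their entries at cell $e$. Given the layout, their inner products with $A$ form a centered Gaussian vector with covariance
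$$\Sigma_\theta=\theta^2\Sigma_{\rm sig}+K^4\sum_{e\text{ boosted}}m_em_e^{\mathsf T}+\sum_{e\text{ background}}m_em_e^{\mathsf T},\qquad\Sigma_{\rm sig}=\sum_{e\text{ signal}}m_em_e^{\mathsf T}.$$
Writing $+$ for the pseudoinverse, we measure the visibility of the signal by
$$\lambda=\mathrm{tr}(\Sigma_1^+\Sigma_{\rm sig})=\sum_{e\text{ signal}}m_e^{\mathsf T}\Sigma_1^+m_e.$$

**Lemma 4.2.** *If each of the fixed matrices has rank at most $D$, then $E[\lambda]\le5DN/(N'J)$.*

*Proof.* The *leverage* of a member $z$ of a list of vectors is
$$z^{\mathsf T}\Bigl(\sum_{z'}z'z'^{\mathsf T}\Bigr)^{+}z=\max_c\frac{(c\cdot z)^2}{\sum_{z'}(c\cdot z')^2},$$
with $0/0=0$. Leverages lie in $[0,1]$ and sum to the rank of the list. They do not increase when vectors are added.

Call a signal cell $e$ *light* if $m_e$ has leverage at most $K^{-7}$ among the signal vectors, and *heavy* otherwise.

*Light cells are masked by the boost.* Condition on the signal cells. Work in the span of their vectors, in a basis where $\Sigma_{\rm sig}=I$. Then $\sum_{e\text{ signal}}\|m_e\|_2^2\le D$, and $\|m_e\|_2^2\le K^{-7}$ for light $e$. Define
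$$\Sigma_{\rm light}=\sum_{e\text{ light}}m_em_e^{\mathsf T},\qquad X=K^4\sum_{e\text{ light and boosted}}m_em_e^{\mathsf T}.$$
By monotonicity of leverage, the light cells contribute at most $\mathrm{tr}((I+X)^{-1}\Sigma_{\rm light})\le D$ to $\lambda$. We have $E[X]=K\Sigma_{\rm light}$ and
$$E\bigl[\|X-K\Sigma_{\rm light}\|_F^2\bigr]\le K^5\sum_{e\text{ light}}\|m_e\|_2^4\le D/K^2.$$
So $I+X\succeq K\Sigma_{\rm light}$ except with probability $D/K^2$. When this holds, the trace is at most $D/K$. The expected contribution of light cells is therefore at most $D/K+D^2/K^2\le2D/J$.

*A cell is rarely heavy at two scales.* By symmetry, the expected contribution of heavy cells is $N$ times that of $e=(i_1,l_1)$. Generate the layouts for all $j$ from the same sequences $i_1,\dots,i_N$ and $l_1,\dots,l_N$, and the same background cells. Let $H_j$ be the event that $e$ is heavy at scale $j$.

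Let $\tau$ be the leverage of $m_e$ among itself and the background vectors. It does not depend on $j$, and $m_e^{\mathsf T}\Sigma_1^+m_e\le\tau\le1$. These $N'+1$ cells are independent and uniform, so $E[\tau]\le D/N'$.

The columns of the fixed matrices span a space $\mathcal S$, and their rows span a space $\mathcal T$. Both have dimension at most $D^2$. Define
$$\phi_j=\max_{z\in\mathcal S}\frac{z(i_1)^2}{\sum_{t\le\Gamma^j}z(i_t)^2},\qquad\psi_j=\max_{z\in\mathcal T}\frac{z(l_1)^2}{\sum_{t\le\Gamma^{J-j}}z(l_t)^2}.$$
These are leverages in exchangeable lists. Hence $E[\phi_j]\le D^2/\Gamma^j$ and $E[\psi_j]\le D^2/\Gamma^{J-j}$.

On $H_j$, some linear combination $M$ of the fixed matrices satisfies $M(e)^2>K^{-7}\sum_{e'\text{ signal}}M(e')^2$. Restricting the sum to one column, or to one row, shows that both $\phi_j$ and $\psi_j$ exceed $K^{-7}$. Rows and columns are drawn independently. So, for $j<j'$,
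$$\Pr[H_j\cap H_{j'}]\le\Pr[\phi_{j'}>K^{-7}]\,\Pr[\psi_j>K^{-7}]\le\frac{D^4K^{14}}{N\Gamma^{j'-j}}\le\frac{K^{18}}{N\Gamma^{j'-j}}.$$
These probabilities sum to at most $2J/(KN)\le2/N$. Since $\sum_j\mathbf 1_{H_j}\le1+\sum_{j<j'}\mathbf 1_{H_j\cap H_{j'}}$, we obtain
$$\sum_jN\,E[\tau\mathbf 1_{H_j}]\le DN/N'+2\le3DN/N'.$$
Averaging over $j$ and adding the light cells proves the lemma. ∎

**Theorem 4.2.** *Let $k=2$ and let $n$ be sufficiently large. Consider linear sketches that work on all nonzero nonnegative real matrices.*

*(a) For $n^{-1/200}\le\epsilon\le1/10$, a $(1\pm\epsilon)$-estimate of $|r-s|$ needs dimension $\Omega(\epsilon^{-2}L^{-1}\log n)$.*

*(b) For $\alpha\ge1$, an $\alpha$-factor estimate needs dimension $\Omega(\log n/(\alpha\log\log n))$.*

*Proof.* Add the total mass as one more measurement, and let $D$ be the resulting dimension. For (a), let $K=\lceil\epsilon^{-2}\log^2n\rceil$. For (b), let $K=\lceil\log^2n\rceil$; here we may assume $\alpha\le\log n/\log\log n$. If $D>K$ we are done. Otherwise $K$ is admissible in the construction above, and $J=\Theta(\log n/\log K)$.

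*Reduction to low-rank measurements.* Draw $v$ uniformly from $[1,2]^n$. Let $u=H^2\mathbf 1+Hg$, where $g$ is a standard Gaussian vector, and let $f=uv^{\mathsf T}+A^\sharp$. We send $H$ to infinity with everything else fixed. Then $u$ and $f$ are positive with probability tending to 1, and by (2.1) the sketch yields an estimate of $|A|$.

Condition on the sketch and on $v$. Let $\mathcal L$ be the measurement map, and let $\Pi$ be the projection onto the orthogonal complement of $\mathcal V=\{\mathcal L(wv^{\mathsf T}):w\in\mathbb R^n\}$. The vector $\mathcal L(uv^{\mathsf T})$ is a nondegenerate Gaussian on $\mathcal V$, with covariance proportional to $H^2$. Shifting it by a fixed vector of $\mathcal V$ changes its law by an amount tending to zero in total variation. By dominated convergence, in the limit we may replace the observation $\mathcal L(f)$ by
$$\mathcal L(uv^{\mathsf T})+\Pi\mathcal L(A^\sharp).$$
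The first term is independent of $A$.

A vector $c$ is orthogonal to $\mathcal V$ exactly when $M=\sum_ic_iM_i$ satisfies $Mv=0$. Also $\langle M,A^\sharp\rangle=\langle G^{\mathsf T}MG,A\rangle$. By Lemma 4.1, the second term is almost surely determined by the inner products of $A$ with at most $D$ matrices of rank at most $D$. These matrices are independent of the layout, so Lemma 4.2 applies.

*Indistinguishability.* Reveal the layout to the estimator. On the range of $\Sigma_1$, the eigenvalues of $\Sigma_{\rm sig}$ relative to $\Sigma_1$ lie in $[0,1]$ and sum to $\lambda$. Hence the eigenvalues of $\Sigma_\theta$ relative to $\Sigma_1$ have the form $1+\mu_i$, with $\sum_i\mu_i^2\le(\theta^2-1)^2\lambda$.

The total variation distance between the two Gaussians is at most $2(\sum_i\mu_i^2)^{1/2}$. This is trivial if the sum exceeds $1/4$. Otherwise it follows from Pinsker's inequality, since their relative entropy is $\frac12\sum_i(\mu_i-\ln(1+\mu_i))\le\frac12\sum_i\mu_i^2$. By Jensen's inequality and Lemma 4.2, the outputs for parameters $1$ and $\theta$ have, in the limit, total variation distance at most
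$$2|\theta^2-1|\sqrt{5DN/(N'J)}.\tag{4.1}$$

*Separation of the norms.* Let $\theta\le2$. Since $N\le\nu^{1/3}$, all signal and background cells are distinct with probability $1-o(1)$. Their Gaussians, without the boost, then have total absolute value with mean $\sqrt{2/\pi}\,(\theta N+N')$ and variance $O(N)$. The boost has expected norm at most $N/K$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$,
$$|A|=\sqrt{2/\pi}\,(\theta N+N')\pm2N/\sqrt K.$$

For (a), take $N'=N$ and $\theta=1+5\epsilon$. The error term is $o(\epsilon N)$, and $(1-\epsilon)(2+5\epsilon)\ge2(1+\epsilon)+\epsilon/2$. So a correct estimate distinguishes $\theta$ from 1. Thus (4.1) is at least $1/3-o(1)$, and $D=\Omega(\epsilon^{-2}J)$.

For (b), take $N'=\lfloor N/(2\alpha)\rfloor$ and $\theta=0$. The error term is $o(N/\alpha)$, so the two norms differ by a factor greater than $\alpha$. Again (4.1) is at least $1/3-o(1)$, and $D=\Omega(J/\alpha)$. ∎

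## 5 Conclusions and Open Problems

For any fixed number of variables, the $\ell_1$ distance from independence can be estimated in one pass with $\epsilon^{-2}\,\mathrm{polylog}(nm)$ bits, and the exponent 2 is optimal. For pairs, in the range of Theorem 4.2(a), the optimal dimension of a real linear sketch is $\epsilon^{-2}\log n$ up to powers of $L$.

Several gaps remain. The two dimension bounds differ by $O(L^4)$. Theorem 4.2 does not bound the bits used by arbitrary streaming algorithms: for $m=n^4$, do they need about $\epsilon^{-2}\log^2n$ bits? Finally, Theorem 3.2 is exponential in $k$, and we do not claim that its dependence on $k$ or $\log n$ is optimal.
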